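# CAN ONE SMALL CACHE VALIDATE EVERY MERGE IN A TEXT-UPDATE LINEAGE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many executions are needed to validate all the merges that a prompt search could form? We consider $k$ text updates in a known lineage, binary outcomes, and mean interactions of degree at most $r$. Any subset of updates may be executed, at a price between its proportional share of the full price and the full price. For fixed $r$, one randomized cache of $O(\log^{2r}k\cdot\epsilon^{-2}\log(1/\delta))$ executions estimates the gain of every version and pairwise merge within $\epsilon$, each with error probability $\delta$. On a worst-case lineage, no adaptive strategy has a smaller cost order. More generally, consider merges of up to $w$ versions, with $\ell=\log_2(2k/w)$ and $r\le w\ell$. In units of one direct validation, the worst-case cost is
$$\left(\Theta\!\left(\frac{w^2\ell^2}{r\max\{r,w\}}\right)\right)^{r},$$
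with universal constants. Simultaneous accuracy replaces $\log(1/\delta)$ by $w\ell+\log(1/\delta)$, which is optimal for nonadaptive designs. For any family of compositions at unit prices, we also bound the cost between the second and $2r$-th powers of approximate factorization norms. At fixed degree and accuracy, interactions therefore raise the cost at most polynomially.

## 1 INTRODUCTION

A prompt search has produced $k$ versions of a system, each by adding one update to an earlier version. Any two versions can be merged, which gives up to order $k^2$ candidates. Executing them all would cost far more than evaluating the versions. Could a single, much smaller batch of executions tell us which merges improve on the original system?

Searches such as GEPA (Agrawal et al., 2026) build lineages of this kind. Anonymous (2027) studied the validation of *one* composition under a degree-$r$ mean-interaction model. At affine prices, evaluating subsets of at most $r$ updates turned out to be no cheaper than executing the composition. That result leaves open whether the same structure pays when evaluations serve many compositions.

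We show that the saving is then exponential, and we determine its size.

**Far fewer executions than versions.** At fixed degree, validating all pairwise merges of a worst-case lineage costs $\Theta(\log^{2r}k)$ direct validations. The model has order $k^r$ unknown coefficients, and we assume no sparsity. Theorem 1 also gives the dependence on the degree and on the number of merged versions.

**What the cache must contain.** A cache that executes only versions can need order $k$ direct validations, even when gains are additive. Our design executes random mixtures of lineage segments at many scales, so that each outcome informs many merges.

**Why interactions cost only a power.** Fix the degree and accuracy, and take unit prices. For every family of compositions, the cost is polynomial in the cost under additivity (Theorem 7).

**Related work.** The closest higher-degree result is due to van Doornmalen et al. (2026). For fixed $r$, they show that $\Theta(k^r(k+\log(1/\delta))\epsilon^{-2})$ noisy queries estimate a bounded polynomial on the whole cube. Corollary 2 has this rate at $w=k$ and a polylogarithmic rate at fixed $w$. Eskenazis & Ivanisvili (2022) need only logarithmically many queries, but their $L_2$ guarantee does not control the few points of a lineage. Transductive design (Fiez et al., 2019) expresses target variances through an optimization problem, whose value must still be found for a given family.

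At degree one, our problem parallels locally private query release. Edmonds et al. (2020) characterize the noninteractive version, up to logarithms, by an approximate factorization norm. For thresholds they prove an $\Omega(\log^2k)$ bound. Our contribution is the higher-degree theory and the matching rate for merges.

Several tools are borrowed. The hierarchy follows the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) and top trees (Alstrup et al., 2005). Interpolation in inclusion probabilities appears in Cortez et al. (2022). The Hilbert kernel is the classical witness for triangular matrices (Kwapień & Pełczyński, 1970). The independent-bit response tables and the stopped-transcript argument come from Anonymous (2027).

## 2 A FIXED LINEAGE AND ITS OBSERVABLE EVIDENCE

We use the response model of Anonymous (2027). There are $k\ge2$ updates, and each $S\subseteq[k]$ defines an artifact. Its outcome on a random task $Z$ is $C_S(Z)\in\{0,1\}$. Put $D_S=C_S-C_\varnothing$ and $g(S)=\mathbb ED_S$. A response law has *mean degree at most $r$* if $g(S)=g(\mathbf 1_S)$ for a polynomial
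$$g(x)=\sum_{1\le|A|\le r}\theta_A\prod_{i\in A}x_i. \tag{1}$$
Let $\mathcal G_r$ be the space of these polynomials. Write $g_d$ for the homogeneous part of degree $d$, and $\|g\|_\infty=\max_S|g(S)|$.

**Versions and merges.** A *lineage* $\mathcal L$ is a rooted forest on $[k]$. The *version* at a node consists of that node and its ancestors. The family $\mathcal M_w(\mathcal L)$ contains all unions of between one and $w$ versions.

**Queries and prices.** A query reveals $C_S(Z)$ for any chosen $S$, on a fresh or previously used task. Outcomes $C_\varnothing$ are free. A query of size $j\ge1$ costs $c_j$, where $c_F=c_k>0$ and
$$(j/k)\,c_F\le c_j\le c_F. \tag{2}$$
This includes unit prices and all nonnegative affine prices.

**The validation requirement.** Throughout, $0<\epsilon\le1/16$ and $0<\delta\le1/4$. Let $\mathcal T$ be a nonempty family of nonempty subsets. A strategy queries adaptively, stops almost surely, and reports a sign for every $T\in\mathcal T$. Whenever $|g(T)|\ge\epsilon$, the sign for $T$ may be wrong with probability at most $\delta$.

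Take the minimax expected cost over all laws satisfying (1), and write it as
$$F_r(\mathcal T)\cdot c_F\,\epsilon^{-2}\log(1/\delta).$$
The *cost factor* $F_r$ counts direct validations; its dependence on $\epsilon$ and $\delta$ is suppressed. Executing each target separately gives $F_r=O(|\mathcal T|)$.

Table 1: Minimax cost factors for fixed $r$, prices (2), and a worst-case lineage.

| Targets | Number of targets | Cost factor |
|---|---|---|
| Versions | $k$ | $\Theta(\log^{2r}k)$ |
| Pairwise merges | $O(k^2)$ | $\Theta(\log^{2r}k)$ |
| Merges of up to $w$ versions | at most $(ek/w)^w$ | $\Theta(w^r\log^{2r}(2k/w))$ |
| All compositions | $2^k-1$ | $\Theta(k^r)$ |

**From one execution to a cache.** Suppose that one execution on a fresh task yields, for every $T$, a real statistic $W_T$ with
$$|\mathbb EW_T-g(T)|\le\epsilon/2,\qquad \mathbb EW_T^2\le V,\qquad V\ge1. \tag{3}$$
By Chebyshev's inequality, an average of $\lceil32V/\epsilon^2\rceil$ copies has error below $\epsilon$ with probability at least $7/8$. The median of $O(\log(1/\delta))$ such averages fails with probability at most $\delta$. The same executions serve every target, so $F_r(\mathcal T)=O(V)$.

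## 3 WHAT DOES IT COST TO VALIDATE EVERY MERGE?

For $1\le w\le k$, define
$$\ell=\log_2(2k/w),\qquad \Lambda=\frac{w^2\ell^2}{r\max\{r,w\}}. \tag{4}$$
If $r\le w\ell$, then $\Lambda\ge1$.

**Theorem 1 (Cost of a lineage).** *There are universal constants $a,b>0$ such that, under (1) and (2), for all $1\le w\le k$ and $1\le r\le w\ell$,*
$$(a\Lambda)^r\le\max_{\mathcal L}F_r(\mathcal M_w(\mathcal L))\le(b\Lambda)^r. \tag{5}$$
*The upper bound uses a nonadaptive design and estimates each gain within $\epsilon$ with probability at least $1-\delta$. The lower bound allows adaptivity, task reuse and random stopping.*

Section 4 proves the upper bound and Section 5 the lower bound.

**Scale.** For versions or pairwise merges, with $r\le\log_2k$, the factor is $(\Theta(\log k/r))^{2r}$. Since $F_r$ is nondecreasing in $r$, the worst-case factor is $k^{o(1)}$ exactly when $r=o(\log k)$.

Choosing a merge after inspecting the cache requires all the estimates to be accurate together.

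**Corollary 2 (All merges at once).** *Under the assumptions of Theorem 1, a nonadaptive cache of cost at most*
$$(b\Lambda)^r\,c_F\,\epsilon^{-2}\big(w\ell+\log(1/\delta)\big) \tag{6}$$
*has, with probability at least $1-\delta$, error below $\epsilon$ on all of $\mathcal M_w(\mathcal L)$. On a worst-case lineage, every nonadaptive strategy with this guarantee costs at least (6), with $b$ replaced by a smaller universal constant.*

The upper bound is a union bound, since $|\mathcal M_w|\le(ek/w)^w\le e^{w\ell}$. On the event of success, the merge with the largest estimate is within $2\epsilon$ of the best. Appendix A.5 proves the lower bound.

## 4 RANDOM LINEAGE SEGMENTS SHARE EVIDENCE ACROSS MERGES

When many segments are executed together, their interactions contaminate one another. Random signs do not remove this effect, because a squared sign has mean one. Random complex phases do, because every positive power of a phase has mean zero. We first show how a real execution can evaluate $g$ at a complex point.

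**Lemma 3 (Complex evaluation).** *Let $\kappa=(20e)^2$. Under (1), for any $x\in\mathbb C^k$ with $\max_i|x_i|\le2$, one randomized query gives a statistic $Y$ with $\mathbb EY=g(x)$ and $|Y|\le\kappa^r$.*

We also need one collection of segments from which every merge can be assembled.

**Lemma 4 (A shared hierarchy).** *For every $\mathcal L$ and $w$ there is a family of subsets $R\subseteq[k]$, called clusters, each with a spine $\sigma(R)\subseteq R$, such that:*

1. *Any two clusters are nested or disjoint, and each update lies in at most $\ell$ clusters.*
2. *Each $T\in\mathcal M_w(\mathcal L)$ is the union of the spines of a family $\mathcal R_T$ of at most $18w\ell$ disjoint clusters.*
3. *At most $3w\ell$ clusters strictly contain a member of $\mathcal R_T$.*

The proofs are in Appendices A.1 and A.2.

**The sampling rule.** Mark each cluster independently with probability
$$p=\frac{r}{2\ell\min\{r,w\}}\le\frac12.$$
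A marked cluster is *selected* if no cluster strictly containing it is marked. Selected clusters are disjoint. Give every cluster an independent phase $z_R$, uniform on the unit circle. Obtain $Y$ by applying Lemma 3 at
$$x=\sum_{R\text{ selected}}z_R\mathbf 1_{\sigma(R)}.$$
This rule does not depend on a target.

**Decoding a merge.** Fix $T$. Let $\nu=(\nu_R)_{R\in\mathcal R_T}$ range over nonnegative integer vectors with $1\le|\nu|\le r$. Let $E_\nu$ be the event that every $R$ with $\nu_R>0$ is selected. Define
$$K_T=\sum_\nu\frac{\mathbf 1\{E_\nu\}}{\mathbb P(E_\nu)}\,\bar z^{\,\nu},\qquad W_T=\operatorname{Re}(K_TY). \tag{7}$$

To check unbiasedness, expand
$$g\Big(\sum_{R\in\mathcal R_T}z_R\mathbf 1_{\sigma(R)}\Big)=\sum_\nu\beta_\nu z^\nu.$$
Setting every $z_R=1$ gives $\sum_\nu\beta_\nu=g(T)$.

Now condition on the marks. Distinct phase monomials are orthonormal, so averaging $\bar z^{\,\nu}g(x)$ extracts the coefficient of $z^\nu$ in $g(x)$. That coefficient is unchanged when all variables outside the support of $\nu$ are set to zero. On $E_\nu$ it therefore equals $\beta_\nu$, whichever other clusters are selected. Hence $\mathbb EW_T=g(T)$.

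**Attaining the cost factor.** The event $E_\nu$ requires at most $r$ clusters to be marked. By Lemma 4, it requires at most $\min\{r\ell,3w\ell\}$ others to be unmarked. Since $1-p\ge e^{-2p}$, we have $\mathbb P(E_\nu)\ge(p/e^3)^r$.

The number of vectors $\nu$ is at most $\binom{|\mathcal R_T|+r}{r}\le(19ew\ell/r)^r$. Orthonormality gives
$$\mathbb E|K_T|^2=\sum_\nu\frac1{\mathbb P(E_\nu)}\le\Big(\frac{19e^4w\ell}{rp}\Big)^r=(38e^4\Lambda)^r. \tag{8}$$
Thus (3) holds with $V=(38e^4\kappa^2\Lambda)^r$. This proves the upper bound in Theorem 1.

**Approximate mean structure.** The exponent survives higher-order interactions whose size does not shrink with $k$.

**Proposition 5 (Small higher-order interactions).** *Fix $r$, $\epsilon$ and $\eta>0$. In Theorem 1, replace (1) by the condition $\sum_{d>r}\|g_d\|_\infty\le\epsilon/4$ on the multilinear expansion of $g$. For all sufficiently large $\Lambda$, every lineage has cost factor $O(\Lambda^{r+\eta})$. The threshold and the constant depend only on $r,\epsilon,\eta$.*

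Appendix A.6 proves this by thinning the executed subsets.

## 5 A HIDDEN GAIN FORCES THE SAME COST

**Lemma 6 (Hidden gains).** *Let $(T,f)$ be a random pair with $T\in\mathcal T$, $f\in\mathcal G_r$, $f(T)=1$ and $\|f\|_\infty\le1/(4\epsilon)$. Suppose that $\mathbb Ef(S)^2\le\Delta\,c_{|S|}/c_F$ for every permitted query $S$. Then $F_r(\mathcal T)\ge1/(30\Delta)$.*

The proof is in Appendix A.3.

**Why executing versions is not enough.** Take a single chain at unit prices, and permit only its versions as queries. For uniform $t\in[k-1]$, the additive function $f=x_t-x_{t+1}$ equals one on version $t$ and zero on every other version. Lemma 6 gives a factor of at least $(k-1)/30$.

**A gain that every query nearly misses.** With all subsets available, the gain must be spread across scales. Let
$$q=\min\{w,\lfloor k/2\rfloor\},\qquad m=\lfloor k/q\rfloor\ge2.$$
The hard lineage has $q$ disjoint chains of length $m$. Remaining updates are isolated roots and have no effect.

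Number one chain $1,\dots,m$ from its root. Draw $\omega$ uniformly from $[0,\pi]$, and set
$$d_i=|\cos(\pi i/m)-\cos\omega|\quad(0\le i\le m),\qquad h(S)=\sum_{i\in S}\log\frac{d_{i-1}}{d_i}. \tag{9}$$
Let $\Phi$ be the sum of these additive functions over the $q$ chains, using independent angles. Appendix A.4 proves two facts.

First, on an event $\mathcal E$ of probability at least $1/2$, some $T\in\mathcal M_w$ satisfies
$$\Phi(T)=\|\Phi\|_\infty\ge w\ell/90. \tag{10}$$
Second, for every fixed $S\subseteq[k]$ and $|\lambda|\le1/(4e)$,
$$\mathbb Ee^{\lambda\Phi(S)}\le\exp\big(16e^2\lambda^2w\,|S|/k\big). \tag{11}$$
So $\Phi$ has order $w\ell$ at a hidden merge, but only order $\sqrt w$ at any fixed query. Taking its $r$-th power widens this gap.

Choose $\lambda=\min\{1,\sqrt{r/w}\}/(4e)$. We use $y^{2r}\le(2r)!\,(\cosh y-1)$, together with $e^{ut}-1\le te^u$ for $t\in[0,1]$. Then (11) gives
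$$\mathbb E\Phi(S)^{2r}\le\Big(\frac{2r}{\lambda}\Big)^{2r}e^{r}\,\frac{|S|}k=\big(64e^3\,r\max\{r,w\}\big)^r\,\frac{|S|}k.$$

Condition on $\mathcal E$, and put $f=(\Phi/\|\Phi\|_\infty)^r$. Reducing by $x_i^2=x_i$ shows that $f\in\mathcal G_r$. By (10), $f(T)=\|f\|_\infty=1$. Conditioning at most doubles a nonnegative expectation, so (2) yields
$$\mathbb E[f(S)^2\mid\mathcal E]\le\Delta\,\frac{c_{|S|}}{c_F},\qquad \Delta=2\Big(\frac{64e^3\cdot90^2}{\Lambda}\Big)^r. \tag{12}$$
Lemma 6 completes the proof of Theorem 1.

## 6 INTERACTIONS RAISE THE COST OF ANY FAMILY ONLY POLYNOMIALLY

The targets need not come from a forest. For any family $\mathcal T$, let $\gamma(\alpha)$ be the least $\gamma$ for which there are Euclidean vectors satisfying
$$\|u_T\|\le\gamma,\qquad\|v_i\|\le1,\qquad|\langle u_T,v_i\rangle-\mathbf 1\{i\in T\}|\le\alpha$$
for all $T\in\mathcal T$ and $i\in[k]$. This is the approximate $\gamma_2$ factorization norm of the incidence matrix, and a semidefinite program computes it. The exact norm $\gamma(0)$ equals hereditary discrepancy up to factors logarithmic in $|\mathcal T|$ (Matoušek et al., 2020).

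**Theorem 7 (Arbitrary families).** *There is a universal constant $b'$ such that, under (1) and at unit prices, every family satisfies*
$$\gamma(4\epsilon)^2/30\ \le\ F_r(\mathcal T)\ \le\ \big(b'\,\gamma(\epsilon/b'^{\,r})\big)^{2r}. \tag{13}$$
*Consequently $F_1(\mathcal T)\le F_r(\mathcal T)\le C\,F_1(\mathcal T)^N$, where $C$ and $N$ depend only on $r$ and $\epsilon$.*

The exponent $2r$ cannot be lowered. The versions of a chain have $\gamma(0)=O(\log k)$ by dyadic decomposition, while Section 5 gives $F_r=\Omega_r(\log^{2r}k)$.

Appendix B proves the theorem. The lower bound is a duality argument in the manner of Donoho (1994) and Edmonds et al. (2020). The upper bound combines Lemma 3 with independent Gaussian roundings. It is related to the multilinear little Grothendieck theorem (Bombal et al., 2004).

## 7 DISCUSSION AND CONCLUSION

At affine prices, the value of a mean-interaction model lies in sharing executions across targets. For fixed degree, a designed cache validates all pairwise merges of a lineage for the price of $O(\log^{2r}k)$ direct validations, and this order is optimal in the worst case. The upper bounds use only $|D_S|\le1$, so they also hold for scores in $[0,1]$.

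**Limitations and future work.** The lineage must be known before the cache is collected. Subsets that omit an update's ancestors must be executable, and the interaction assumption is not tested. The constants per degree are large, so the results establish rates and do not demonstrate savings at the size of present searches.

Our lower bound for the extra $w\ell$ term in Corollary 2 covers only nonadaptive designs. For the whole cube with Gaussian noise, van Doornmalen et al. (2026) prove the corresponding term for adaptive learners. Whether adaptivity removes it for pairwise merges remains open.

## REFERENCES

L. A. Agrawal et al. GEPA: Reflective prompt evolution can outperform reinforcement learning. *ICLR*, 2026.

S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 1(2), 2005.

Anonymous. When is local validation cheaper for a text-update composition? Under review at *ICLR*, 2027.

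F. Bombal, D. Pérez-García, and I. Villanueva. Multilinear extensions of Grothendieck's theorem. *Quarterly Journal of Mathematics*, 55(4), 2004.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

M. Cortez, M. Eichhorn, and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1), 1994.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020. arXiv:1911.08339.

A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

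T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020. arXiv:1408.1376.

S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Mathematica*, 44, 1972.

J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

## A COMPLETE ARGUMENTS FOR LINEAGES

### A.1 Complex evaluation

We prove Lemma 3. Put
$$y(s,t)=\tfrac12\mathbf 1+s\big(\operatorname{Re}x-\tfrac12\mathbf 1\big)+t\operatorname{Im}x,$$
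so that $y(1,\mathrm i)=x$. For $s,t\in[0,1/9]$, each coordinate is within $(5/2+2)/9=1/2$ of $1/2$. We can therefore draw $S$ with independent inclusion probabilities $y(s,t)$. Multilinearity gives $\mathbb ED_S=g(y(s,t))$.

The polynomial $g(y(s,t))$ has degree at most $r$ in each of $s,t$. Let $L_0,\dots,L_r$ be the Lagrange basis at the nodes $s_j=j/(9r)$. Then
$$g(x)=\sum_{j,j'}L_j(1)\,L_{j'}(\mathrm i)\,g\big(y(s_j,s_{j'})\big). \tag{14}$$
For $|\zeta|=1$,
$$\sum_j|L_j(\zeta)|\le\sum_j\frac{(10r)^r}{j!\,(r-j)!}=\frac{(20r)^r}{r!}\le(20e)^r.$$
The weights in (14) thus have total modulus at most $\kappa^r$. Draw $(j,j')$ with probability proportional to the modulus of its weight, and execute the corresponding random $S$ on a fresh task. Return $D_S$ times that weight, divided by the probability of $(j,j')$. □

### A.2 The shared hierarchy

We prove Lemma 4.

**Cutting the forest.** While some tree has more than $k/w$ nodes, choose a deepest node whose current subtree has more than $k/w$ nodes. Delete all edges at that node. Its subtree breaks into trees of size at most $k/w$, which are never cut again. Hence fewer than $w$ nodes are chosen.

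From now on, work in the cut forest. Every $T\in\mathcal M_w$ remains closed under taking ancestors. Call a node of $T$ a *tip* if it has no child in $T$. A tip is one of the nodes defining $T$, a chosen node, or the original parent of a chosen node. So there are at most $3w$ tips.

**Building clusters.** An *exit* of a connected set $R$ is a node of $R$ with a child outside $R$. Every cluster will be connected and have at most one exit. The top clusters are the trees of the cut forest, which have none.

Given a cluster with $|R|\ge2$, choose a centroid $v$, whose removal leaves components of size at most $|R|/2$. Let $v'$ be the lowest common ancestor of $v$ and the exit, or $v'=v$ if there is no exit. Split $R$ into $\{v\}$, $\{v'\}$ and the components of $R\setminus\{v,v'\}$.

An exit of one of these components is the old exit, the parent of $v$, or the parent of $v'$. The path between any two distinct such nodes passes through $v'$, so they lie in different components. Each part therefore has at most one exit, and at most five parts have one.

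Sizes at least halve at each split. Each node thus lies in at most $1+\log_2(k/w)=\ell$ clusters, which proves property 1.

The spine of a singleton is the singleton itself. The spine of a larger cluster is the path from its top node to its exit, and is empty if there is no exit.

**Assembling a merge.** Call a cluster *open* if it has at least two nodes and contains a tip of $T$. There are at most $3w\ell$ open clusters. Let $\mathcal R_T$ consist of the maximal non-open clusters that meet $T$. These are disjoint and cover $T$. Any cluster strictly containing one of them is open, which proves property 3.

Suppose $R\in\mathcal R_T$ is not a singleton tip. Then it contains no tip. A node of $T\cap R$ with no child in $T\cap R$ has a child in $T\setminus R$, so it is the exit. By closure under ancestors, $T\cap R=\sigma(R)$.

Such an $R$ has an exit, so it is not a top cluster. It is one of at most five parts with an exit in the split of an open cluster. Counting singleton tips as well gives $|\mathcal R_T|\le15w\ell+3w\le18w\ell$. This proves property 2. □

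### A.3 Adaptive queries, task reuse and stopping

We prove Lemma 6. For $H\in\mathcal G_r$ with $\|H\|_\infty\le1/4$, let $P_H$ be the law in which all entries $C_S\sim\mathrm{Ber}(1/2+H(S))$ are independent. Task identifiers carry no information. The mean gain is $H$.

Take a valid strategy of finite cost. Let $n_S$ be its expected number of queries of $S$ under $P_0$. Fix $(T,f)$, and choose $s\in\{-1,1\}$ so that, under $P_0$, the strategy reports $-s$ for $T$ with probability at least $1/2$. Under $P_{s\epsilon f}$ this report has probability at most $\delta$.

An unrevealed entry is independent of the history, even on an old task. Repeated entries and entries $C_\varnothing$ contribute no relative entropy. For $|u|\le1/4$, the binary relative entropy satisfies
$$\mathrm{kl}(1/2,1/2+u)=-\tfrac12\log(1-4u^2)\le3u^2.$$
Apply the chain rule to finite transcript prefixes, and let their length increase. Data processing then gives
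$$3\epsilon^2\sum_Sn_Sf(S)^2\ \ge\ \mathrm{kl}(1/2,\delta)=\frac12\log\frac1{4\delta(1-\delta)}\ \ge\ \frac1{10}\log\frac1\delta.$$
In the last inequality, the difference between the two sides decreases on $(0,1/4]$ and is positive at $1/4$.

The numbers $n_S$ do not depend on $(T,f)$. Averaging over the pair shows that
$$\sum_Sn_Sc_{|S|}\ge \frac{c_F\log(1/\delta)}{30\Delta\epsilon^2}.\qquad\square$$

### A.4 The peak and the moments of the hidden gain

**Proof of (10).** The $d_i$ in (9) are almost surely positive. They decrease to a minimum $d_t$ and then increase. Hence $h$ is maximized at the prefix $\{1,\dots,t\}$, and
$$\max h=\log(d_0/d_t),\qquad-\min h=\log(d_m/d_t).$$
Both quantities are nonnegative. Since $d_0+d_m=2$ and $d_t\le\pi/(2m)$,
$$\max h-\min h\ge\log(2m/\pi)\ge\tfrac15\log_2m\ge\ell/15.$$
The last step uses $2k/w<2(m+1)\le m^3$. Summing over $q\ge w/3$ chains gives $\max\Phi-\min\Phi\ge w\ell/45$.

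Replacing every angle $\omega$ by $\pi-\omega$ exchanges $\max\Phi$ and $-\min\Phi$. The event $\mathcal E=\{\max\Phi\ge-\min\Phi\}$ therefore has probability at least $1/2$. On $\mathcal E$, the union $T$ of the maximizing prefixes satisfies (10). It is nonempty and is a union of at most $w$ versions.

**Proof of (11).** We use the M. Riesz inequality with the constant of Pichorides (1972). For real $\psi\in L_j$ on the circle, with $j\ge2$, the conjugate function
$$\tilde\psi(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\psi(\phi)\cot\frac{\omega-\phi}2\,d\phi$$
has mean zero and satisfies $\|\tilde\psi\|_j\le\cot(\pi/(2j))\,\|\psi\|_j\le(2j/\pi)\|\psi\|_j$.

For a subset $S$ of one chain, let $\psi$ be the odd extension of the indicator of $\bigcup_{i\in S}[\pi(i-1)/m,\pi i/m]$. Pairing $\phi$ with $-\phi$ gives
$$\pi\tilde\psi(\omega)=\mathrm{p.v.}\!\int_0^\pi\frac{\psi(\phi)\sin\phi}{\cos\phi-\cos\omega}\,d\phi=h(S).$$
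This function is even in $\omega$, so its averages over $[0,\pi]$ and over the circle agree. Consequently
$$\mathbb Eh(S)=0,\qquad\mathbb E|h(S)|^j\le(2j)^j\,|S|/m\quad(j\ge2).$$
For $|\lambda|\le1/(4e)$, the bound $j!\ge(j/e)^j$ yields
$$\mathbb Ee^{\lambda h(S)}\le1+\frac{|S|}m\sum_{j\ge2}(2e|\lambda|)^j\le\exp\big(8e^2\lambda^2|S|/m\big).$$
Multiply over the independent chains and use $1/m\le2w/k$. □

### A.5 The simultaneous lower bound

We complete Corollary 2. Draw $f$ as in Section 5, conditional on $\mathcal E$, and generate data from $P_{4\epsilon f}$. Let $\widehat T$ maximize the strategy's estimates.

If all errors are below $\epsilon$, then $f(\widehat T)\ge1/2$. By (10), this implies $|\Phi(\widehat T)|\ge w\ell/180$. The latter event therefore has probability at least $3/4$.

Now generate the data from $P_0$ instead, so that $\widehat T$ is independent of $\Phi$. Apply (11) with $\lambda=\pm1/(5760e^2)$ and account for the conditioning. The same event has probability at most $4e^{-a_0w\ell}$, for a universal $a_0>0$.

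A nonadaptive strategy has the same expected query counts under every law. Use $\mathrm{kl}(1/2+u,1/2)\le4u^2$, the bound (12), and data processing between the two joint laws. This gives
$$64\epsilon^2\Delta\cdot\frac{\text{cost}}{c_F}\ge\frac34\big(a_0w\ell-\log4\big)-\log2.$$
Lemma 6 also gives $\epsilon^2\Delta\cdot\text{cost}/c_F\ge\log(1/\delta)/30\ge1/30$. Together these imply that the cost is $\Omega\big(c_F\Delta^{-1}\epsilon^{-2}(w\ell+\log(1/\delta))\big)$. □

### A.6 Higher-order interactions

We prove Proposition 5. Set $\tau=\Lambda^{-\eta/(2r)}$ and $n=r+\lceil2r^2/\eta\rceil$. Run the procedure of Appendix A.1 with degree $n$, multiplying every inclusion probability by $\tau$.

For $y\in[0,1]^k$, homogeneity and multilinearity give $|g_d(\tau y)|\le\tau^d\|g_d\|_\infty$. Writing $g_{\le n}=\sum_{d\le n}g_d$, we obtain
$$|Y|\le\kappa^n,\qquad\big|\mathbb E[Y\mid x]-g_{\le n}(\tau x)\big|\le(\kappa\tau)^n.$$

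Form $K_T'$ by multiplying the $\nu$-th term of $K_T$ by $\tau^{-|\nu|}$. The coefficient argument of Section 4 gives $\mathbb E[K_T'\,g_{\le n}(\tau x)]=g_{\le r}(T)$. By (8), $\mathbb E|K_T'|^2\le\tau^{-2r}(38e^4\Lambda)^r$.

Since $\tau^{n-r}\le\Lambda^{-r}$, the bias of $\operatorname{Re}(K_T'Y)$ for $g(T)$ is at most
$$\epsilon/4+\kappa^n(38e^4/\Lambda)^{r/2}.$$
This is at most $\epsilon/2$ for large $\Lambda$. The second moment is at most $\kappa^{2n}(38e^4)^r\Lambda^{r+\eta}$, so (3) applies. □

## B COMPLETE ARGUMENTS FOR ARBITRARY FAMILIES

### B.1 Upper bound

Let $\alpha=\epsilon/(4\kappa^r)$, and take vectors attaining $\gamma=\gamma(\alpha)$. Necessarily $\gamma\ge1-\alpha$. Pad the $v_i$ with an extra coordinate to make them unit vectors.

The vector $y_T=(\langle u_T,v_i\rangle)_i$ equals $\mathbf 1_T+\alpha y'$ for some $y'\in[-1,1]^k$. By Lemma 3, the polynomial $\zeta\mapsto g(\mathbf 1_T+\zeta y')-g(T)$ is bounded by $2\kappa^r$ on the unit disk. It vanishes at zero, so the Schwarz lemma gives
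$$|g(y_T)-g(T)|\le2\kappa^r\alpha=\epsilon/2.$$

Draw independent standard Gaussian vectors $G_1,\dots,G_r$ and independent uniform phases $z_1,\dots,z_r$. Put
$$\xi_j=(\operatorname{sign}\langle G_j,v_i\rangle)_{i\in[k]},\qquad U_j=\sqrt{\pi/2}\,\langle G_j,u_T\rangle.$$
Then $\mathbb E[U_j\xi_j]=y_T$ and $\mathbb EU_j^2\le\pi\gamma^2/2$. Obtain $Y$ from Lemma 3 at $x=r^{-1}\sum_jz_j\xi_j$, which does not depend on $T$. Decode with
$$K_T=\sum_{d=1}^r\frac{r^d}{d!}\prod_{j=1}^d\bar z_jU_j.$$

Let $M_d$ be the symmetric $d$-linear form with $M_d(y,\dots,y)=g_d(y)$. The coefficient of $z_1\cdots z_d$ in $g(x)$ is $d!\,r^{-d}M_d(\xi_1,\dots,\xi_d)$. Independence and orthonormality therefore give
$$\mathbb E[K_TY]=\sum_dM_d(y_T,\dots,y_T)=g(y_T),$$
$$\mathbb E|K_T|^2\le\sum_{d=1}^r\Big(\frac{r^d}{d!}\Big)^2\Big(\frac{\pi\gamma^2}2\Big)^d\le e^{2r}\Big(\frac{\pi\gamma^2}2\Big)^r.$$
Thus $\operatorname{Re}(K_TY)$ satisfies (3) with $V=(\pi e^2\kappa^2\gamma^2/2)^r$. Since $\gamma(\cdot)$ is nonincreasing, the upper bound in (13) follows for a sufficiently large $b'\ge4\kappa$.

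### B.2 Lower bound

Let $\mathcal N$ be the set of pairs $(T,f)\in\mathcal T\times\mathcal G_r$ with $f(T)=1$ and $\|f\|_\infty\le1/(4\epsilon)$. It is compact, and it contains $(T,x_i)$ whenever $i\in T$.

Let $\Delta$ be the minimum of $\max_S\mathbb Ef(S)^2$ over laws on $\mathcal N$. It is positive because $\sum_Sf(S)^2\ge1$. Lemma 6 gives $F_r\ge1/(30\Delta)$.

By the minimax theorem, some law $\rho$ on subsets satisfies $\|f\|_{L_2(\rho)}^2\ge\Delta$ throughout $\mathcal N$. If $H\in\mathcal G_r$ has $|H(T)|>4\epsilon\|H\|_\infty$, then $(T,H/H(T))\in\mathcal N$. Hence every $H\in\mathcal G_r$ satisfies
$$|H(T)|\le4\epsilon\|H\|_\infty+\Delta^{-1/2}\|H\|_{L_2(\rho)}.$$

Apply Hahn–Banach to extend the functional $(H,H)\mapsto H(T)$ from the diagonal of $\mathcal G_r\times L_2(\rho)$, preserving this bound. Its second component is represented by some $u_T\in L_2(\rho)$ with
$$\|u_T\|\le\Delta^{-1/2},\qquad|H(T)-\langle u_T,H\rangle|\le4\epsilon\|H\|_\infty.$$
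Take $H=v_i$, where $v_i(S)=\mathbf 1\{i\in S\}$. This shows that $\gamma(4\epsilon)^2\le1/\Delta$, and proves the lower bound in (13).

### B.3 Comparison across degrees

The inequality $F_1\le F_r$ holds because the response classes are nested.

For the other direction, recall that $4\epsilon\le1/4$. By the Weierstrass theorem, some polynomial maps $[-1/4,1/4]$ to within $\epsilon/b'^{\,r}$ of zero, and $[3/4,5/4]$ to within $\epsilon/b'^{\,r}$ of one. Apply it entrywise to a matrix attaining $\gamma(4\epsilon)$.

The exact factorization norm obeys the triangle inequality. Tensoring factorizations shows that it is submultiplicative under entrywise products. Since $\gamma(4\epsilon)\ge3/4$, it follows that
$$\gamma(\epsilon/b'^{\,r})\le C'\gamma(4\epsilon)^{N'},$$
where $C'$ and $N'$ depend only on $r$ and $\epsilon$. Combining the upper bound in (13) at degree $r$ with the lower bound at degree one completes Theorem 7. □
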